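# Fine-Tuning through Learning: A Short Proof of a Corrected Theorem and a Counterexample to the Original

Claude

*Autonomous unpublished manuscript*

**Abstract**—Theorem 1 of Kosmatopoulos and Kouvelas [1] gives one-step performance bounds and almost sure convergence for a learning-based fine-tuning algorithm. It cannot be proved at full strength, because its convergence statement is false. We construct a smooth, noise-free problem on which the algorithm stays arbitrarily far from the only stationary point, for every number of neurons.

We then give a short proof of a corrected theorem for the same algorithm. The one-step bounds hold along each sample path, with explicit coefficients that depend on the conditioning of the current regression. The even iterates approach the stationary set of the mean cost up to a radius determined by the bias of the gradient estimate. This last statement requires a time-invariant mean gradient, a null set of critical values, a second-moment condition, and finitely many activations of the algorithm's safeguard.

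**Index Terms**—Adaptive optimization, fine-tuning, least squares, biased gradient methods, counterexample.

## I. INTRODUCTION

When a controller is tuned on an operating plant, every trial has a real cost. A tuning method should therefore reach good parameters without performing badly along the way. The algorithm of [1] pursues both goals by fitting a neural network to recent measurements. It alternates between choosing among Candidate Perturbations (CP) and taking a Gradient-Descent (GD) step. Parts (a) and (b) of [1, Theorem 1] bound the change of cost in these two phases, and part (c) asserts convergence.

The earlier work relevant to this theorem falls into three groups.

- The argument in [1] is the only one known to us for this algorithm. It uses four lemmas, Kuhn–Tucker multipliers, a case analysis of projections, Kiefer–Wolfowitz estimates and the Robbins–Siegmund theorem. It treats an almost surely invertible Gram matrix as having a bounded inverse, and it treats the effect of the noise on the fitted gradient as zero-mean. Neither step is justified.
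- Derivative-free optimization controls regression errors through a constant describing the geometry of the sample [2]. Our coefficient $\kappa_k$ plays this role.
- Gradient methods with vanishing or zero-mean errors are treated in [3], and those with persistent errors in [4]–[6]. Closest to our Lemma 3 is Theorem 2.1 of Tadić and Doucet [4], whose proof uses chain recurrence, Yomdin's theorem and Łojasiewicz inequalities.

**We do not prove the theorem as printed.** Section V disproves its part (c), and with it [1, Corollary 1]. We prove a corrected version of all three parts, and Remarks 1 and 2 list the changes. The proof has two ingredients.

- A single Cauchy–Schwarz inequality controls the fitted network in both phases. No multiplier or projection analysis is needed.
- A single deterministic descent inequality gives the asymptotic bound.

The two-case split in the CP-phase comes from [1]. Bounding the oscillation of the cost through the size of the set of nearly critical values is an idea from [4], and absorbing a convergent noise series into the iterates is a standard device. Lemma 3 is thus a short proof of a known type of result. Beyond calculus, our proof of Theorem 1 uses only the fact that an $L^2$-bounded martingale converges almost surely.

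### A. Notations

The controller parameter is $\theta\in\mathbb R^n$, and $\nabla$ is the gradient in $\theta$. We write $|\cdot|$ for the Euclidean and induced matrix norms, $e_i$ for the coordinate vectors, and $\mathrm{Leb}$ for Lebesgue measure on $\mathbb R$.

### B. I-ELM Neural Networks

At iteration $k$ the algorithm draws a vector of random neurons, as in the Incremental-Extreme Learning Machine [7]:

$$s_k(\theta,x)=\big(S(A_i^T(\theta,x)+b_i)\big)_{i=1}^{L_k},\qquad L_k=\min\{\lfloor k/2\rfloor,\bar L\}.$$

Here $S$ is smooth and invertible, and $A_i,b_i$ are random and zero-mean. Only the output weights $\vartheta$ of the network $\vartheta^Ts_k$ are fitted.

## II. PROBLEM FORMULATION

Experiment $k$ applies a parameter $\theta_k$ under an exogenous input $x_k$ and returns $J_k=J(\theta_k,x_k)$. The function $J$ is unknown and of class $C^2$. A prediction $\bar x_k$ of $x_k$ is available, and all predictions lie in a closed ball $X$. Let $\mathcal G_k$ be generated by the $x_\ell,\bar x_\ell$ with $\ell<k$, by $\theta_0$, and by the $\theta_\ell$ with $\ell<2\lfloor k/2\rfloor$.

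The assumptions of [1] are as follows.

- **(A1)** Given $\mathcal G_k$, the error $x_k-\bar x_k$ has mean zero and finite variance.
- **(A2)** The conditional mean of the modeling error at the recent data points is $\mathcal O(\eta)$, where $\eta$ bounds the best approximation error of the network on a large ball.

Bounded inputs are the first case listed in [1] as satisfying (A2). Under these assumptions, for a sufficiently large safeguard radius $c_\theta$, part (c) of [1, Theorem 1] asserts that

$$\lim_{k\to\infty}|\theta_k-\theta^*|=\mathcal O(\eta)\quad\text{almost surely},\tag{2.1}$$

where $E[\nabla J(\theta^*,x_k)\mid\mathcal G_k]=0$. For $\bar x_k\equiv0$, [1, Corollary 1] asserts that $\theta_k\to\theta^*$.

## III. THE ALGORITHM

We restate the algorithm of [1]. Its gains satisfy $0<\alpha_{2j+1}\to\alpha>0$, $0\le\beta_{2j+1}\to\beta$, and

$$\alpha_{2j}=\alpha_0j^{-\zeta},\qquad \beta_{2j}=\beta_0\frac{\ln j}{j}\ \ \text{or}\ \ \beta_{2j}=\beta_0j^{-\zeta-1/2},$$

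with $\alpha_0,\beta_0>0$ and $0<\zeta<1/2$. The first step $\theta_1-\theta_0$ lies in $\{-\alpha_1,\alpha_1\}^n$.

For $k\ge2$, the data window is $\ell_k\le\ell<k$, where $\ell_k=\max\{k-2L_k-T_h,1\}$ and $T_h\ge0$ is a fixed integer. (The window starts no earlier than $1$ because there is no cost difference at $\ell=0$.) With $\operatorname{avg}$ denoting the average over the window, put

$$\phi_\ell=s_k(\theta_\ell,\bar x_\ell)-s_k(\theta_{\ell-1},\bar x_{\ell-1}),\qquad \Phi_k=\operatorname{avg}\phi_\ell\phi_\ell^T,$$

$$R(\vartheta)=\big(\operatorname{avg}\,(J_\ell-J_{\ell-1}-\vartheta^T\phi_\ell)^2\big)^{1/2}.$$

**CP-phase ($k$ odd).** The candidate set $V_k$ consists of $n$ linearly independent vectors in $\{-\alpha_k,\alpha_k\}^n$ and their negatives. For $v\in V_k$, let

$$\phi_v=s_k(\theta_{k-1}+v,\bar x_k)-s_k(\theta_{k-1},\bar x_{k-1}),$$

and let $\vartheta_v$ minimize $R$ subject to $\vartheta^T\phi_v\le-\beta_k$. Set $\theta_k=\theta_{k-1}+v$ for a candidate $v$ minimizing $R(\vartheta_v)$.

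**GD-phase ($k$ even).** If $|\theta_{k-2}|\le c_\theta$, put $\hat\theta=\theta_{k-2}$. Otherwise the *safeguard acts*, and $\hat\theta$ is an iterate of least norm in the window. Let $\bar\vartheta$ minimize $R$, and set

$$q_i=s_k(\hat\theta+\alpha_ke_i,\bar x_k)-s_k(\hat\theta,\bar x_{k-2}),\qquad g_{k,i}=\bar\vartheta^Tq_i/\alpha_k,\qquad \theta_k=\hat\theta-\beta_kg_k.$$

The formulas [1, (3.15)–(3.17)] require $\Phi_k$ to be invertible and each $\phi_v$ to be nonzero. We take this as part of the algorithm being well defined, and we verify it in Proposition 1. No uniform bound on $\Phi_k^{-1}$ is assumed.

## IV. MAIN RESULTS

We first make the error terms explicit. Let $K=\{|\theta|\le c_\theta\}$, and let $B$ be a concentric closed ball of radius at least $c_\theta+\sqrt n\sup_k\alpha_k$. Call iteration $k$ *confined* if $B$ contains $\theta_k$ and every parameter at which $s_k$ is evaluated. Any given iteration is confined when $B$ is large enough. Under the uniform bound on $\theta_k$ used in [1], one ball serves for all iterations.

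The regularity of the cost and the prediction error are measured by

$$\gamma(x)=\max_{\theta\in B}|\nabla^2J(\theta,x)|,$$

$$D(x,x')=\max_{\theta\in B}\max\big\{|J(\theta,x)-J(\theta,x')|,\ |\nabla J(\theta,x)-\nabla J(\theta,x')|\big\},$$

$$d_k=\max_{\ell_k-1\le\ell\le k}D(x_\ell,\bar x_\ell).$$

Fix comparison weights $\vartheta^*=\vartheta_k^*$, for example those of best approximation, and put $N_k=\vartheta^{*T}s_k$. Let $\eta_k$ be the oscillation (maximum minus minimum) of $J-N_k$ on $B\times X$, and let $\eta'_k$ be its Lipschitz constant there. Put

$$\varepsilon_k=\eta_k+2d_k.$$

The conditioning of the regression enters through $\|q\|=(q^T\Phi_k^{-1}q)^{1/2}$ and

$$\kappa_k=1+\max_{u,v\in V_k}\|\phi_v\|\Big(2+\frac1{\|\phi_u\|}\Big)\quad(k\text{ odd}),\qquad \kappa_k=\frac2{\alpha_k}\max_i\|q_i\|\quad(k\text{ even}).$$

For odd $k$, put $c_k=\frac12\gamma(x_k)n\alpha_k^2+D(x_k,x_{k-1})$ and

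$$\mathcal C_k=\{\theta:\ |v^T\nabla J(\theta,x_k)|<\beta_k+c_k\ \text{ for all }v\in V_k\}.$$

For even $k$, put $\chi_k=D(\bar x_k,\bar x_{k-2})+\eta_k'|\bar x_k-\bar x_{k-2}|$ and

$$\delta_k=\sqrt n\,\big(\kappa_k\varepsilon_k+\eta'_k+d_k+\gamma(\bar x_k)\alpha_k+\chi_k/\alpha_k\big).$$

The asymptotic statement needs a fixed mean cost.

- **(A3)** There is $F\in C^1(\mathbb R^n)$ such that, for every $k$ and every $\mathcal G_k$-measurable $\theta\in K$, the vector $\nabla J(\theta,x_k)$ is integrable and $E[\nabla J(\theta,x_k)\mid\mathcal G_k]=\nabla F(\theta)$. The set $Z=\{\theta\in K:\nabla F(\theta)=0\}$ is nonempty, and $\mathrm{Leb}\,F(Z)=0$.

The last condition holds if $Z$ is countable. By Sard's theorem [8], it also holds whenever $F\in C^n(\mathbb R^n)$.

With $K_a=\{\theta\in K:|\nabla F(\theta)|\le a\}$, define

$$\omega(a)=\max_{\theta\in K_a}\operatorname{dist}(\theta,Z),\qquad \lambda(a)=\mathrm{Leb}\,F(K_a),$$

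$$\rho(\mu)=\inf_{s>0}\Big\{\omega(2\mu+2s)+\frac{\lambda(2\mu)}s\Big\},\qquad\rho(\infty)=\infty.$$

As $a\downarrow0$, the compact sets $K_a$ and $F(K_a)$ decrease to $Z$ and $F(Z)$. Hence $\omega(a)$ and $\lambda(a)$ tend to zero, and $\rho(\mu)\downarrow\rho(0)=0$ as $\mu\downarrow0$. The function $\rho$ depends only on $F$ and $K$.

Finally, for even $k$, let $I_k$ be the indicator that $\theta_\ell\in K$ for all even $\ell\geq 0$ with $\ell_k-2\le\ell\le k-2$. The gradient error is

$$h_k=I_k\big(g_k-\nabla F(\theta_{k-2})\big).$$

Let $\mathcal E$ be the event that the safeguard acts only finitely often.

**Theorem 1.** *The algorithm of Section III has the following properties.*

*(a) At a confined **CP-phase**, if $\theta_{k-1}\notin\mathcal C_k$, then*

$$J_k\le J_{k-1}-\beta_k+\kappa_k(\eta_k+2d_k).\tag{4.1}$$

*If $\theta_{k-1}\in\mathcal C_k$, then*

$$J_k<J_{k-1}+\beta_k+\gamma(x_k)n\alpha_k^2+2D(x_k,x_{k-1}).\tag{4.2}$$

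*(b) At a confined **GD-phase**, with $G=|\nabla J(\hat\theta,x_k)|$,*

$$J_k\le J(\hat\theta,x_{k-2})-\beta_kG^2+\tau_k,\tag{4.3}$$

$$\tau_k=\beta_kG\delta_k+\tfrac12\gamma(x_k)\beta_k^2(G+\delta_k)^2+D(x_k,x_{k-2}).$$

*Unless the safeguard acts, $J(\hat\theta,x_{k-2})=J_{k-2}$.*

*(c) Assume (A3), and assume that $\sum\beta_k^2E|h_k|^2<\infty$, summed over all sufficiently large even $k$. Fix an integer $m\ge0$, and let*

$$\mu=\limsup_{k\text{ even}}\big|E[h_k\mid\mathcal G_{k-m}]\big|.$$

*Then $\mu\le\limsup_{k\text{ even}}E[I_k\delta_k\mid\mathcal G_{k-m}]$ almost surely, and*

$$\limsup_{j\to\infty}\operatorname{dist}(\theta_{2j},Z)\le\rho(\mu)\quad\text{almost surely on }\mathcal E.\tag{4.4}$$

*Proof:* See Appendix B. ∎

Parts (a) and (b) make no assumption on the distribution of the inputs. The moment condition in (c) holds for both gain schedules if $E|h_k|^2$ is eventually bounded. For the first schedule, $E|h_k|^2=O(\alpha_k^{-2})$ suffices.

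*Remark 1 (Comparison with the printed bounds):* Inequalities (4.1) and (4.2) are [1, (4.3), (4.4)] with explicit coefficients. The printed definition of $\mathcal C_k$ leaves the quantifier on the perturbation unclear. We quantify over all candidates, as [1, (A.5)] does. We read the printed $\mathcal O(x_k)$ as "bounded for bounded $x_k$."

Our coefficients depend on the iteration, and we do not claim that the algorithm keeps them bounded. Suppose, however, that $\Phi_k^{-1}$ and the Lipschitz constants of $s_k$ and $N_k$ are uniformly bounded, and that $|\phi_v|$ is bounded away from zero. Then $\kappa_k$ is bounded for odd $k$. For even $k$, we get $\delta_k\le C(1+|\bar x_k-\bar x_{k-2}|/\alpha_k)$, with $C$ depending on a bound for the inputs used in that iteration. Since $\beta_k=o(\alpha_k^2)$ along even $k$,

$$\tau_k\le C'\big(\alpha_k^2+|x_k-\bar x_k|+|x_{k-2}-\bar x_{k-2}|+|x_k-x_{k-2}|\big).$$

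This gives [1, (4.5)] with three changes: $x_{k-2}$ replaces $x_{k-1}$, the prediction error at $k-2$ appears, and the reference cost changes when the safeguard acts.

*Remark 2 (Comparison with the printed limit):* Part (c) concerns the even iterates, uses an upper limit, and adds (A3) and a moment condition. It interprets "$c_\theta$ sufficiently large" as restriction to $\mathcal E$. Its radius is determined by $\mu$ instead of $\eta$.

The proof in [1] asserts that the gradient error is $\mathcal O(\eta)$ plus a zero-mean term of finite variance. Case (i) below takes a uniform version of this assertion as a hypothesis and recovers the intended conclusion for the even iterates. Case (ii) does without it and allows unbounded inputs, but the noise level then enters the radius.

**Corollary 1.** *Assume (A3), with $F\in C^2$ and $\nabla^2F$ invertible on $Z$. Suppose that one of the following holds.*

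*(i) For all large even $k$, $E|h_k|^2$ is uniformly bounded and $|E[h_k\mid\mathcal G_k]|\le\mu_0$.*

*(ii) The prediction $\bar x_k$ is constant, $E[|x_k-\bar x_k|^2\mid\mathcal G_k]\le\sigma^2$, and $D(x,x')\le\Lambda|x-x'|$. Moreover, $\kappa_k\le\kappa$ and $\eta_k,\eta'_k\le\eta$ for all even $k$ beyond a fixed index with $I_k=1$. In this case put $W=2\bar L+T_h+2$ and*

$$\mu_0=\sqrt n\,\big((\kappa+1)\eta+(2\kappa+1)\Lambda\sigma\sqrt W\big).$$

*Then, almost surely on $\mathcal E$, some $\theta^*\in Z$ satisfies*

$$\limsup_j|\theta_{2j}-\theta^*|\le C\mu_0,\qquad\limsup_k|\theta_k-\theta^*|\le C\mu_0+\sqrt n\,\alpha,$$

*where $C$ depends only on $F$ and $K$.*

*Proof:* In case (i), apply Theorem 1(c) with $m=0$. In case (ii), take $m=W$. Then $\chi_k=0$, and bounding a maximum of squares by their sum gives $E[d_k^2\mid\mathcal G_{k-W}]\le W\Lambda^2\sigma^2$. Hence $\mu\le\mu_0$. The moment condition follows from $|h_k|\le I_k\delta_k+d_k+\text{const}$.

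Nondegeneracy makes $Z$ finite and gives $\omega(a)\le C_1a$ and $\lambda(a)\le C_1a^2$. Taking $s=\mu_0$, or using $\rho(0)=0$, yields $\rho(\mu_0)\le C_2\mu_0$. This settles the first bound if $Z$ is a single point.

Otherwise, let $\Delta$ be the least distance between points of $Z$. If $C_2\mu_0<\Delta/2$, the point of $Z$ nearest to $\theta_{2j}$ is eventually constant, because $\theta_{2j+2}-\theta_{2j}\to0$ by Lemma 3. If $C_2\mu_0\ge\Delta/2$, any $\theta^*\in Z$ works with $C=2C_2\operatorname{diam}(K)/\Delta$. The second bound follows from $|\theta_{2j+1}-\theta_{2j}|\to\sqrt n\,\alpha$. ∎

## V. COUNTEREXAMPLES

Since $|\theta_{2j+1}-\theta_{2j}|\to\sqrt n\,\alpha>0$, the full sequence $\theta_k$ never converges. This already contradicts [1, Corollary 1]. The next result disproves (2.1), and shows that discarding the odd iterates does not repair it.

**Proposition 1.** *Let $n=2$, $\theta_0=0$, $x_k=\bar x_k=0$, $S=\tanh$ and $\alpha_{2j+1}=1+1/(j+1)$. Draw the neuron coefficients as independent nondegenerate centered Gaussians. For every $r\ge7$ there is a smooth cost $J(\theta)\ge0$ whose only stationary point $\theta^*$ is a nondegenerate global minimum, and for which the following holds almost surely, for every choice of $\bar L$, $T_h$, $c_\theta$ and the remaining gains.*

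1. *Every $\Phi_k$ is invertible and every $\phi_v$ is nonzero.*
2. *$\theta_{2j}=0$ for all $j$, and $|\theta_k-\theta^*|\ge r-2$ for all $k$.*
3. *The sequence $|\theta_k-\theta^*|$ has no limit.*

*Proof:* We make $J$ constant on all the points that the algorithm will visit. Let

$$P=\{0\}\cup\{(\pm a,\pm a):1\le a\le2\},\qquad u(\theta)=\theta^{(1)}+2\theta^{(2)},$$

with all four sign choices. The map $u$ sends the five components of $P$ bijectively onto the disjoint sets $\{0\}$, $\pm[1,2]$ and $\pm[3,6]$. Using cutoff functions, choose a smooth $\psi:\mathbb R\to\mathbb R$ with

$$\psi(u(v))=v^{(1)}+\sqrt{r^2-u(v)^2}\qquad(v\in P).$$

Define

$$J(\theta)=u(\theta)^2+\big(\theta^{(1)}-\psi(u(\theta))\big)^2.$$

Then $J=r^2$ on $P$. The map $\theta\mapsto(u,\theta^{(1)}-\psi(u))$ is a diffeomorphism of the plane. Thus $J$ has exactly one stationary point, the nondegenerate minimum $\theta^*=(r,-r/2)$.

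Suppose inductively that, before iteration $k$, every even iterate is $0$ and every odd iterate $\theta_\ell$ lies in $\{-\alpha_\ell,\alpha_\ell\}^2$. The window contains at least $L_k$ odd indices. They give distinct nonzero points $z_1,\dots,z_{L_k}$, because the odd gains are distinct.

The functions $f_l(A,b)=\tanh(A^Tz_l+b)-\tanh b$ are linearly independent. To see this, fix $A$ so that the numbers $A^Tz_l$ are distinct and nonzero. As a function of complex $b$, each $f_l$ then has a pole at $\mathrm i\pi/2-A^Tz_l$ that the others lack.

Consequently $\det[f_l(A_i,b_i)]$ is a real-analytic function of the coefficients that is not identically zero. It is therefore nonzero almost surely, and $\Phi_k$ is invertible. Also $\phi_v\ne0$ almost surely, since $A_1^Tv\ne0$ almost surely.

All measured differences vanish, so the unique least-squares solution is $\bar\vartheta=0$. A GD-phase therefore returns $\theta_k=0$, and a CP-phase returns a point of $\{-\alpha_k,\alpha_k\}^2$. This completes the induction. Comparing first coordinates gives $|\theta_k-\theta^*|\ge r-2$.

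Finally, for $v=(\pm a,\pm a)\in P$,

$$\big||v-\theta^*|^2-|\theta^*|^2\big|=|2a^2-2v^T\theta^*|\ge a(r-2a)\ge3,$$

which proves the third assertion. ∎

In this example the inputs are identically zero and the iterates are bounded, so (A1) holds and we are in the first case listed in [1] for (A2). The cost fits the control formulation of [1]: take horizon one, let the control equal $\theta$, and use $J$ as the stage cost. The limit in (2.1) does not exist, however $\mathcal O(\eta)$ is interpreted. Replacing it by an upper limit does not help, since the lower bound $r-2$ persists as $\bar L\to\infty$ with $J$ fixed.

*Remark 3 (Zero-mean inputs can hide the gradient):* Fix $a\in\mathbb R^n$ and take

$$J(\theta,x)=x^2+1-\frac1{1+|\theta-a|^2},\qquad\bar x_k=0,\qquad x_k=\frac{\xi_k}{\sqrt{1+|\theta_k-a|^2}},$$

where each $\xi_k$ is a fresh independent fair sign. The inputs are bounded and satisfy (A1), which allows their amplitude to depend on $\theta_k$. The only stationary point is $a$, yet $J_k=1$ for all $k$. The iterates of any method that sees only $J_k$ and $\bar x_k$ thus have a law independent of $a$. Under (A1) and bounded inputs alone, no such method can be guaranteed to locate the stationary point.

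## VI. CONCLUSIONS

The convergence statement of [1, Theorem 1] is false, even without noise. Corrected one-step bounds follow from one least-squares inequality. Under the added hypotheses of Theorem 1(c), the even iterates approach the stationary set to within a radius set by the gradient bias. Proposition 1 shows that increasing the number of neurons does not by itself make their distance to that set small.

## APPENDIX A: TECHNICAL PROOFS

In Lemmas 1 and 2, we assume that $B$ contains every parameter at which iteration $k$ evaluates $s_k$. For a candidate $v$, write $\Delta J(v)=J(\theta_{k-1}+v,x_k)-J_{k-1}$.

**Lemma 1.** *We have $R(\vartheta^*)\le\varepsilon_k$ and, for odd $k$, $|\Delta J(v)-\vartheta^{*T}\phi_v|\le\varepsilon_k$ for all $v\in V_k$. For all vectors $q$ and $\vartheta$,*

$$|q^T(\vartheta-\vartheta^*)|\le\|q\|\,\big(R(\vartheta)+\varepsilon_k\big).\tag{A.1}$$

*Proof:* In a difference of two costs, replacing the inputs by their predictions changes the value by at most $2d_k$. Replacing $J$ by $N_k$ then changes it by at most $\eta_k$. This proves the first two claims.

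Put $y=\vartheta-\vartheta^*$. The number $(y^T\Phi_ky)^{1/2}$ is the root mean square of $y^T\phi_\ell$ over the window. By the triangle inequality, it is at most $R(\vartheta)+R(\vartheta^*)$. Cauchy–Schwarz now gives (A.1). ∎

**Lemma 2.** *For even $k$, $|g_k-\nabla J(\hat\theta,x_k)|\le\delta_k$.*

*Proof:* Since $R(\bar\vartheta)\le R(\vartheta^*)\le\varepsilon_k$, (A.1) gives $|g_{k,i}-\vartheta^{*T}q_i/\alpha_k|\le\kappa_k\varepsilon_k$. By the mean value theorem, some $\xi$ between $\hat\theta$ and $\hat\theta+\alpha_ke_i$ satisfies

$$\frac{\vartheta^{*T}q_i}{\alpha_k}=\partial_iN_k(\xi,\bar x_k)+\frac{N_k(\hat\theta,\bar x_k)-N_k(\hat\theta,\bar x_{k-2})}{\alpha_k}.$$

The last term has modulus at most $\chi_k/\alpha_k$. In the first term, replace $N_k$ by $J$, then $\xi$ by $\hat\theta$, then $\bar x_k$ by $x_k$. The errors are at most $\eta'_k$, $\gamma(\bar x_k)\alpha_k$ and $d_k$. Each coordinate of $g_k-\nabla J(\hat\theta,x_k)$ is therefore at most $\delta_k/\sqrt n$ in modulus. ∎

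**Lemma 3.** *Let $F,K,Z,\rho$ be as in Section IV. Suppose that, for all large $j$, $y_j\in K$ and*

$$y_{j+1}=y_j-t_j\big(\nabla F(y_j)+u_j+w_j\big),$$

*where $0<t_j\to0$, $\sum t_j=\infty$, $\sum t_jw_j$ converges, and $\mu=\limsup|u_j|<\infty$. Then $y_{j+1}-y_j\to0$ and $\limsup\operatorname{dist}(y_j,Z)\le\rho(\mu)$.*

*Proof:* Put $z_j=y_j-\sum_{i\ge j}t_iw_i$ and $p_j=\nabla F(y_j)+u_j$. Then

$$z_j-y_j\to0,\qquad z_{j+1}-z_j=-t_jp_j\to0,\qquad|p_j-\nabla F(z_j)|\le\mu+o(1).$$

This gives the first claim, and also

$$\nabla F(z_j)^Tp_j\ge|p_j|\big(|p_j|-\mu-o(1)\big)\ge|p_j|\big(|\nabla F(z_j)|-2\mu-o(1)\big).$$

Since $\nabla F$ is uniformly continuous on bounded sets,

$$F(z_{j+1})-F(z_j)\le-\big(|\nabla F(z_j)|-2\mu-o(1)\big)\,|z_{j+1}-z_j|.\tag{A.2}$$

Let $c$ lie strictly between the lower and upper limits of $F(z_j)$. Then $F(z_j)\le c<F(z_{j+1})$ infinitely often. At these indices, (A.2) forces $|\nabla F(z_j)|\le2\mu+o(1)$. Any limit point of these $z_j$ lies in $K_{2\mu}$ and has $F$-value $c$. Thus $c\in F(K_{2\mu})$, and so

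$$\limsup F(z_j)-\liminf F(z_j)\le\lambda(2\mu).\tag{A.3}$$

Fix $s>0$. By (A.2), every sufficiently late step with $|\nabla F(z_j)|>2\mu+2s$ lowers $F$ by at least $s|z_{j+1}-z_j|\ge s^2t_j$. Since $F(z_j)$ is bounded and $\sum t_j=\infty$, there is a first $j'\ge j$ with $|\nabla F(z_{j'})|\le2\mu+2s$. Summing from $j$ to $j'-1$ and using (A.3),

$$s|z_j-z_{j'}|\le F(z_j)-F(z_{j'})\le\lambda(2\mu)+o(1).$$

As $j\to\infty$, all limit points of $z_{j'}$ lie in $K_{2\mu+2s}$. Hence

$$\limsup\operatorname{dist}(y_j,Z)\le\omega(2\mu+2s)+\lambda(2\mu)/s.$$

Take the infimum over $s$. ∎

## APPENDIX B: PROOF OF THEOREM 1

**Part (a).** Taylor's formula gives

$$|\Delta J(v)-v^T\nabla J(\theta_{k-1},x_k)|\le c_k\qquad(v\in V_k).$$

If $\theta_{k-1}\in\mathcal C_k$, every candidate has $\Delta J(v)<\beta_k+2c_k$, which is (4.2).

Otherwise, since $V_k=-V_k$, some candidate $u$ has $\Delta J(u)\le-\beta_k$. Put

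$$\vartheta'=\vartheta^*-\varepsilon_k\Phi_k^{-1}\phi_u/\|\phi_u\|^2.$$

By Lemma 1, $\vartheta'^T\phi_u=\vartheta^{*T}\phi_u-\varepsilon_k\le-\beta_k$, so $\vartheta'$ is feasible for $u$. The root mean square of $(\vartheta'-\vartheta^*)^T\phi_\ell$ is $\varepsilon_k/\|\phi_u\|$. The selected candidate $v$ therefore satisfies

$$R(\vartheta_v)\le R(\vartheta_u)\le R(\vartheta')\le\varepsilon_k+\varepsilon_k/\|\phi_u\|.$$

Using Lemma 1 again,

$$\Delta J(v)\le\vartheta^{*T}\phi_v+\varepsilon_k\le\vartheta_v^T\phi_v+\|\phi_v\|\big(R(\vartheta_v)+\varepsilon_k\big)+\varepsilon_k\le-\beta_k+\kappa_k\varepsilon_k.$$

This is (4.1).

**Part (b).** Taylor's formula gives

$$J_k\le J(\hat\theta,x_k)-\beta_kg_k^T\nabla J(\hat\theta,x_k)+\tfrac12\gamma(x_k)\beta_k^2|g_k|^2.$$

By Lemma 2, the inner product is at least $G^2-G\delta_k$, and $|g_k|\le G+\delta_k$. Also $J(\hat\theta,x_k)\le J(\hat\theta,x_{k-2})+D(x_k,x_{k-2})$. This proves (4.3).

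**Part (c).** Let $k$ be large and even. If $I_k=1$, then $\hat\theta=\theta_{k-2}$ and every parameter at which $s_k$ is evaluated lies in $B$. Lemma 2 then applies, so

$$\big|h_k-I_k\big(\nabla J(\theta_{k-2},x_k)-\nabla F(\theta_{k-2})\big)\big|\le I_k\delta_k.$$

Both $I_k$ and $\theta_{k-2}$ are $\mathcal G_k$-measurable. By (A3), the term subtracted from $h_k$ has mean zero given $\mathcal G_k$, and hence given $\mathcal G_{k-m}$. This proves the bound on $\mu$.

Write $h_k=u_k+w_k$ with $u_k=E[h_k\mid\mathcal G_{k-m}]$. Since $I_kg_k=I_k(\theta_{k-2}-\theta_k)/\beta_k$, the vector $w_k$ is $\mathcal G_{k+2}$-measurable. Along each even residue class modulo $2m+2$, the vectors $\beta_kw_k$ are therefore martingale differences. Their second moments are summable, since $E|w_k|^2\le E|h_k|^2$. Thus $\sum_{k\text{ even}}\beta_kw_k$ converges almost surely.

On $\mathcal E$, for all large even $k$, we have $I_k=1$, $\theta_{k-2}\in K$ and

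$$\theta_k=\theta_{k-2}-\beta_k\big(\nabla F(\theta_{k-2})+u_k+w_k\big).$$

Both gain schedules satisfy $\beta_{2j}\to0$ and $\sum\beta_{2j}=\infty$. Lemma 3 gives (4.4) when $\mu<\infty$, and there is nothing to prove when $\mu=\infty$. ∎
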